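# Selling Uncertain Power to Learning Suppliers: One Market Rule for Every Production Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Renewable generators sell their output to $n\ge 2$ suppliers, who value it linearly at a common rate. The whole output must be delivered, payments are fixed before it is known, and a supplier may stay out for free. The production is an arbitrary individual sequence with a known upper bound. We construct one explicit market rule that matches, up to any given $\varepsilon>0$, the best finite rule designed with advance knowledge of the empirical distribution of the sequence. The criterion is the guaranteed value of the receipts plus $\lambda$ times the suppliers' total internal (swap) regret, for any given $\lambda>0$, and the guarantee holds at every horizon. Each supplier sends an order and a forecast, power is shared in proportion to the orders, and suppliers whose forecasts differ exchange penalties that sum to zero. The number of messages is polynomial in $n$, $\lambda$ and $\log(1/\varepsilon)$. Consequently, a single auction comes arbitrarily close to the optimal must-sell revenue guarantee of Brooks and Du simultaneously for all priors on $[0,1]$, all information structures and all equilibria. For suppliers who are only Hannan consistent, a second rule is asymptotically optimal for each distribution as $n$ grows. Unless the production is constant, such suppliers keep asymptotically twice as much rent.

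**Keywords:** Distributed Learning ; Individual Sequences ; Regret ; Proportional Allocation ; Mechanism Design

## 1 Introduction

A wind or solar generator can protect itself against the weather by being paid in advance for shares of whatever it will produce. The risk then passes to the buyers, together with an opportunity to speculate. A buyer who anticipates the windy periods better than its competitors obtains power for less than it is worth. The size of this rent depends on the market rule. Since renewable production is erratic, a good rule should not rely on a statistical model of it.

Le Cadre and Bedo [18] study such a market. Productions are individual sequences, each production is divided entirely among the suppliers by weighted proportional allocation, and the suppliers learn by minimizing external or internal regret [11]. Their bounds on the suppliers' losses depend on the disagreement between forecasts, and their simulations favor internal regret. They close by asking whether the penalties and the rules could be redesigned so as to keep the market open and prevent speculation.

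When the distribution of the production is known, this is a common-value auction problem in which the buyers' information is unknown. Indeed, vanishing internal regret leads to the Bayes correlated equilibria of Bergemann and Morris [2]. Bergemann, Brooks and Morris [1] solve the case of two buyers and two values. Du [14] extracts the whole value as the number of buyers tends to infinity. Brooks and Du [4] find the optimal revenue guarantee for every number of buyers, with or without an obligation to sell. Their auction is proportional, but its prices are computed from the prior. Brooks, Du and Feffer [7] require only expected values and an upper bound, and optimize against the worst compatible distribution. For external regret, the closest works are that of Brooks, Du and Zhang [8] on large markets with binary orders, and that of Zhang [22] on the first-price auction.

Several approaches dispense with the prior. Caillaud and Robert [9] let an ignorant seller use the bidders' knowledge of the distribution of their private values. Camara, Hartline and Johnsen [10] and Collina, Roth and Shao [13] treat individual sequences, with a single agent and a principal who adapts its policy to the observed states. The effect of a positive swap regret on revenue has been studied for the first-price auction with known values [12], [15]. None of these works gives a rule that is nearly optimal for every distribution of a common value when the number of buyers is fixed.

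This article addresses two questions:

- How much must the generators lose because the market rule is chosen without knowing the distribution of their production?
- How does the unavoidable rent depend on the notion of regret that the suppliers minimize?

We assume a common linear value, bounded production and complete delivery. Under internal regret, the answer to the first question is that ignorance costs nothing, up to an arbitrarily small truncation error (Theorem 5). The rule that achieves this never changes and never observes the production. Its new ingredient is a zero-sum penalty on forecast disagreement. Thanks to this penalty, an exact identity bounds the receipts from below by the score of *every* quantile forecast at once, and hence by the score of the best one in hindsight. As for the second question, in large markets external regret doubles the least rent (Theorem 7).

Section 2 sets out the model. Section 3 bounds what any rule can guarantee when the distribution is known. Section 4 constructs the rules that do not use it, and gives two extensions. Section 5 contains numerical examples.

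We write $y_+\triangleq\max\{y,0\}$, $\mathbb N\triangleq\{0,1,\dots\}$, and $e_i$ for the $i$-th unit vector.

## 2 The model

### 2.1 Description of the agents

There are generators $g_1,\dots,g_K$ and suppliers $s_1,\dots,s_n$, with $n\ge2$. Generator $g_k$ produces $\nu_k(t)\ge0$ in period $t$. We write $\boldsymbol\nu(t)$ for the vector of productions and $\nu(t)\triangleq\sum_k\nu_k(t)$ for their total. The installed capacity is normalized so that $\nu(t)\le1$. Nothing else is assumed about the sequence.

A *market rule* $M$ consists of:

- a finite message set $\mathcal A_i$ for each supplier, containing an opt-out message $o_i$;
- shares $\alpha_{ki}(a)\ge0$, with $\sum_i\alpha_{ki}(a)=1$ for every generator $g_k$ and message profile $a$;
- payments $\tau_i(a)\in\mathbb R$, with $\tau_i(o_i,a_{-i})=0$.

The regulator fixes the rule once. In each period the suppliers send messages $a(t)$, pay, and receive their shares of the productions. The utility of $s_i$ is

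$$u_i(a,\boldsymbol\nu)\triangleq\sum_k\alpha_{ki}(a)\nu_k-\tau_i(a).$$

This is the wholesale part of the utility in Equation (15) of [18], under the permanent shortage assumed there. Each delivered unit saves $s_i$ a balancing cost $\gamma_i$, and we divide its utility by $\gamma_i$. Its money payment is thus $\gamma_i\tau_i$. If the $\gamma_i$ are equal, the receipts $\sum_i\tau_i$ are proportional to money revenue. Otherwise, our results concern receipts measured in these energy units.

### 2.2 Optimization program for the regulator

Let $\sigma$ be a joint distribution of $(\boldsymbol\nu,a)$. The main example is the empirical distribution of a play $(\boldsymbol\nu(t),a(t))_{t\le T}$, for which expectations are time averages. We define

$$\mathrm{Rev}(\sigma)\triangleq\mathbb E_\sigma\sum_i\tau_i(a),\qquad 
RI_i(\sigma)\triangleq\max_{m:\mathcal A_i\to\mathcal A_i}\mathbb E_\sigma\big[u_i(m(a_i),a_{-i},\boldsymbol\nu)-u_i(a,\boldsymbol\nu)\big],$$

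and $RI\triangleq\sum_iRI_i\ge0$. This is internal regret in its swap form. Allowing random maps $m$ does not change it. The external regret $RE_i$ is defined in the same way with constant maps. If the messages and productions are published after each period, each supplier can make its regret vanish against every sequence [3], [11].

The suppliers' *rent* is their total utility, $\mathbb E\nu-\mathrm{Rev}$. Maximizing the receipts is therefore the same as minimizing the rent.

For a finitely supported distribution $\mu$ of $\boldsymbol\nu$, we consider three guarantees. In each, the minimum is over the distributions $\sigma$ with marginal $\mu$:

$$\begin{aligned}
W(M,\mu,\delta)&\triangleq\min\{\mathrm{Rev}(\sigma): RI(\sigma)\le\delta\},\\
L_\lambda(M,\mu)&\triangleq\min\{\mathrm{Rev}(\sigma)+\lambda RI(\sigma)\},\\
W^e(M,\mu)&\triangleq\min\{\mathrm{Rev}(\sigma): RE_i(\sigma)\le0\text{ for all }i\}.
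\end{aligned}$$

The constraints are feasible, since the game with the mean productions has a Nash equilibrium. The parameter $\lambda$ is the loss of receipts that the regulator tolerates per unit of regret. Linear programming duality gives, for $\delta\ge0$,

$$W(M,\mu,\delta)=\sup_{\lambda>0}\{L_\lambda(M,\mu)-\lambda\delta\}.\tag{1}$$

A regulator who knows $\mu$ can approach $W^*(\mu,\delta)\triangleq\sup_MW(M,\mu,\delta)$.

These worst cases can arise from learning. Every such $\sigma$ is the limit of the empirical distributions of some play. The suppliers can follow that play and switch to a standard algorithm as soon as the history departs from it. If $\sigma$ has no regret, these strategies have vanishing regret against every sequence.

## 3 Known distribution game resolution

Fix $\lambda>0$ and let $\rho\triangleq\lambda/(1+\lambda)$. For $z\in\mathbb N$, set

$$p(z)\triangleq\binom{z+n-1}{n-1}\rho^z(1-\rho)^n,\quad \Pi(z)\triangleq\sum_{y\le z}p(y),\quad r(z)\triangleq\frac{\lambda(n-1)}{z+1},\quad d(z)\triangleq r(z)-r(z+1),$$

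with $\Pi(-1)=0$. Thus $p$ is the law of a sum of $n$ independent geometric variables. Direct calculation gives

$$(z+1)p(z+1)=\rho(z+n)p(z),\qquad p(z)\big(1-r(z)\big)=(1+\lambda)\big(p(z)-p(z+1)\big).\tag{2}$$

In particular, $\sum_zp(z)r(z)\le1$.

Let $F$ be the distribution function of the total production under $\mu$, and let $Q$ be its quantile function. We define

$$V_\lambda(\mu)\triangleq\sum_{z\ge0}d(z)\int_0^{\Pi(z)}Q(u)\,du.\tag{3}$$

If $X$ has law $p$, then $r(X)=\sum_zd(z)\mathbf 1_{X\le z}$. Hence $V_\lambda(\mu)$ is the least value of $\mathbb E[\nu\,r(X)]$ over all couplings of $\nu$ and $X$. It is attained by the *increasing coupling*, in which both are nondecreasing functions of one uniform variable.

**Proposition 1.** *For every market rule $M$ and every finitely supported $\mu$, we have $L_\lambda(M,\mu)\le V_\lambda(\mu)$.*

The argument is the dual reduction of Myerson [19], in the form developed by Brooks and Du [4], [5], [6]. We keep the multiplier $\lambda$ fixed.

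*Proof of Proposition 1.* The regret $RI_i$ is a maximum over Markov kernels on $\mathcal A_i$. By the minimax theorem, there are kernels $\Xi_i$ such that every $\sigma$ with marginal $\mu$ satisfies

$$L_\lambda(M,\mu)\le\mathbb E_\sigma\sum_i\big[\tau_i+\lambda(\Xi_iu_i-u_i)\big].\tag{4}$$

Here $\Xi_iu_i$ is the expected utility of $s_i$ after applying $\Xi_i$ to its own message.

For $x\in\mathbb N^n$, draw the messages independently, obtaining $a_i$ by applying $\Xi_i$ exactly $x_i$ times to $o_i$. Let $\bar\alpha_{ki}(x)$ and $\bar\tau_i(x)$ be the expected shares and payments. One more application of $\Xi_i$ replaces $x$ by $x+e_i$.

We choose $\sigma$ as follows. The $x_i$ are independent, with $\mathbb P(x_i=j)=(1-\rho)\rho^j$. Their sum $X$ is coupled increasingly with $\nu$. Given $X$, the pair $(x,a)$ is independent of $\boldsymbol\nu$.

The payments of $s_i$ contribute $\mathbb E[(1+\lambda)\bar\tau_i(x)-\lambda\bar\tau_i(x+e_i)]$ to (4). This is zero, because $(1+\lambda)\mathbb P(x+e_i)=\lambda\mathbb P(x)$ and $\bar\tau_i(x)=0$ when $x_i=0$.

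Given $X=z$, the vector $x$ is uniform on $S_z\triangleq\{x:\sum_ix_i=z\}$. For each $k$,

$$\frac1{|S_z|}\sum_{x\in S_z}\sum_i\big[\bar\alpha_{ki}(x+e_i)-\bar\alpha_{ki}(x)\big]\le\frac{|S_{z+1}|}{|S_z|}-1=\frac{n-1}{z+1}.$$

Since $\nu_k\ge0$, the shares contribute at most $\mathbb E[\nu\,r(X)]=V_\lambda(\mu)$. □

## 4 Distributed learning game

The regulator now knows nothing about $\mu$.

### 4.1 Definition of the rule and first observations

Each supplier sends an order $x_i\in\mathbb N$ and a *forecast index* $b_i\in\mathbb N$. A larger index is more pessimistic and corresponds to a lower price. The total order is $X\triangleq\sum_ix_i$.

For an index $b$, let $\bar r_b\triangleq\sum_yp(y)r(\max\{y,b\})$ and

$$\Lambda_b(X)\triangleq r(\max\{X,b\})-\bar r_b=\sum_{z\ge b}d(z)\big(\mathbf 1_{X\le z}-\Pi(z)\big).\tag{5}$$

The unit price $P_b$ and the penalty coefficient $H_b$ are zero at $X=0$. For $X\ge1$ they are

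$$P_b(X)\triangleq\frac{\sum_{y<X}p(y)\Lambda_b(y)}{(1+\lambda)Xp(X)},\qquad H_b(X)\triangleq P_b(X)-\frac{P_b(X-1)}{\rho}.\tag{6}$$

The first identity in (2) gives $\lambda(X+n)P_b(X+1)-(1+\lambda)XP_b(X)=\Lambda_b(X)$, that is,

$$nP_b(X+1)+XH_b(X+1)=\Lambda_b(X)/\lambda,\qquad X\ge0.\tag{7}$$

**Definition 2.** *In the **uncapped rule**, supplier $s_i$ receives the share $\alpha_i=x_i/X$ of every production, or $1/n$ if $X=0$. It pays*

$$\tau_i^0\triangleq\underbrace{x_iP_{b_i}(X)}_{\text{order at its own price}}+\underbrace{\frac1{n-1}\sum_{j\ne i}x_ix_j\big(H_{b_i}(X)-H_{b_j}(X)\big)}_{\text{disagreement penalties}}.\tag{8}$$

*For $\varepsilon\in(0,1]$, let $\eta\triangleq\varepsilon/(2n)$, and let $N$ be the least positive integer such that*

$$\eta\rho^{-N}\ge8\lambda+2N+1.\tag{9}$$

*The **market rule** $M_{\lambda,\varepsilon}$ restricts the messages to $x_i\le N$ and $b_i\le nN$, and adds the fee $\omega(x_i)\triangleq\eta(\rho^{-x_i}-1)$ to (8). The opt-out message is $(0,0)$.*

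The penalties sum to zero, as in self-financed wagering [17], and they vanish when the forecasts agree. In that case (8) is a discrete proportional auction of the kind found in [4]. The fee has the exponential form used in [14], and serves only to make the rule finite. Since $\rho\le e^{-1/(1+\lambda)}$, the number of messages per supplier is

$$(N+1)(nN+1)=O\Big(n(1+\lambda)^2\log^2\frac{n(1+\lambda)}{\varepsilon}\Big).$$

We use one family of changes of message. In the *$b$-deviation*, a supplier increases its order from $x_i$ to $x_i+1$. With probability $1/(x_i+1)$ it also replaces its index by $b$. As in reservoir sampling [21], the effect is that the additional unit carries the index $b$, while the other units keep the old one.

**Lemma 3.** *In the uncapped rule, let $\mathrm{Gain}_i^0$ be the expected change in the utility of $s_i$ when it alone makes the $b$-deviation. For every message profile, every production and every $b$,*

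$$\sum_i\tau_i^0+\lambda\sum_i\mathrm{Gain}_i^0=\nu\,r(X)-\Lambda_b(X).$$

The indices actually submitted do not appear on the right-hand side. The index $b$ does appear, and we may choose it after seeing the whole sequence.

*Proof of Lemma 3.* The changes in the deviators' shares add up to

$$\sum_i\frac{x_i+1}{X+1}-1=\frac{n-1}{X+1},$$

also when $X=0$. This gives the term $\nu\,r(X)$.

Write $P'$ and $H'$ for values at $X+1$. The expected payment of $s_i$ after its deviation is

$$\tau_i'=x_iP'_{b_i}+P'_b+\frac1{n-1}\sum_{j\ne i}x_j\big[x_iH'_{b_i}+H'_b-(x_i+1)H'_{b_j}\big].$$

In the sum over $i$, the terms containing $x_ix_j$ cancel in pairs. Each remaining term $x_j(H'_b-H'_{b_j})$ occurs $n-1$ times. Therefore

$$\sum_i\tau_i'=\sum_jx_j\big(P'_{b_j}-H'_{b_j}\big)+nP'_b+XH'_b.\tag{10}$$

By (6), the sum on the right equals $\rho^{-1}\sum_jx_jP_{b_j}(X)=\rho^{-1}\sum_j\tau_j^0$. Using (7) for the other terms, we obtain

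$$\lambda\sum_i\tau_i'-(1+\lambda)\sum_i\tau_i^0=\Lambda_b(X).$$

This proves the identity. □

**Lemma 4.** *For all $b$ and $X$, we have $0\le XP_b(X)\le1$. In the uncapped rule, the utility of $s_i$ has absolute value at most $4+x_i/\lambda$.*

*Proof of Lemma 4.* See Appendix A.

### 4.2 Optimality under internal regret

**Theorem 5.** *Let $n\ge2$, $\lambda>0$ and $\varepsilon\in(0,1]$. Under $M_{\lambda,\varepsilon}$, every joint distribution $\sigma$ of productions and messages satisfies*

$$\mathrm{Rev}(\sigma)\ge V_\lambda(\mu)-\lambda RI(\sigma)-\varepsilon,\tag{11}$$

*where $\mu$ is its production marginal. In particular, (11) holds for every horizon, every individual sequence and every behavior of the suppliers. Moreover, for every finitely supported $\mu$,*

$$L_\lambda(M_{\lambda,\varepsilon},\mu)+\varepsilon\ \ge\ V_\lambda(\mu)\ =\ \sup_ML_\lambda(M,\mu).$$

*Proof of Theorem 5.* We first deal with the cap. Fix $b\le nN$. Let $\mathrm{Gain}_i$ be the expected gain of $s_i$ from the $b$-deviation in $M_{\lambda,\varepsilon}$ if $x_i<N$, and zero if $x_i=N$. We compare $\tau_i+\lambda\mathrm{Gain}_i$ with $\tau_i^0+\lambda\mathrm{Gain}_i^0$.

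If $x_i<N$, the difference is

$$\omega(x_i)-\lambda\big(\omega(x_i+1)-\omega(x_i)\big)=-\eta.$$

If $x_i=N$, it is $\omega(N)-\lambda\mathrm{Gain}_i^0$. Lemma 4 gives $\lambda\mathrm{Gain}_i^0\le8\lambda+2N+1$, so by (9) the difference is again at least $-\eta$. Lemma 3 now gives, at every profile,

$$\sum_i\tau_i+\lambda\sum_i\mathrm{Gain}_i\ge\nu\,r(X)-\Lambda_b(X)-\frac\varepsilon2.\tag{12}$$

Next, draw $b\in\{0,\dots,nN\}$ independently of everything else, with distribution function $f$. By (5),

$$\begin{aligned}
\nu\,r(X)-\mathbb E_b\Lambda_b(X)&=\sum_zd(z)\Big[\big(\nu-f(z)\big)\mathbf 1_{X\le z}+f(z)\Pi(z)\Big]\\
&\ge\sum_zd(z)\Big[f(z)\Pi(z)-\big(f(z)-\nu\big)_+\Big].
\end{aligned}$$

The last expression does not depend on the messages. The randomized deviation is a Markov kernel on the supplier's own messages, so its expected gain under $\sigma$ is at most $RI_i(\sigma)$. Averaging (12) yields

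$$\mathrm{Rev}(\sigma)+\lambda RI(\sigma)\ge\sum_zd(z)\,\mathbb E_\mu\Big[f(z)\Pi(z)-\big(f(z)-\nu\big)_+\Big]-\frac\varepsilon2.\tag{13}$$

Finally, choose $f(z)=Q(\Pi(z))$ for $z<nN$ and $f(z)=1$ for $z\ge nN$. This is a distribution function, because $Q$ is nondecreasing with values in $[0,1]$. For $z<nN$, the expectation in (13) equals

$$f(z)\Pi(z)-\int_0^{\Pi(z)}\big(f(z)-Q(u)\big)du=\int_0^{\Pi(z)}Q(u)\,du.$$

For $z\ge nN$, it equals $\mathbb E\nu-(1-\Pi(z))$, which is at least $\int_0^{\Pi(z)}Q-(1-\Pi(nN))$. The sum in (13) is therefore at least

$$V_\lambda(\mu)-r(nN)\big(1-\Pi(nN)\big).$$

We have $r(nN)\le\lambda$. A union bound on the $n$ geometric variables gives $1-\Pi(nN)\le n\rho^N$. By (9), the product is at most $n\eta=\varepsilon/2$. This proves (11).

The last assertion follows from (11), which is available for every $\varepsilon$, and from Proposition 1. □

The bracket in (13) equals $\Pi(z)\nu$ minus the pinball loss [16] of $f(z)$, viewed as a forecast of the $\Pi(z)$-quantile of the production. Up to the regret term, the generators thus earn the score of the best quantile forecast in hindsight. The suppliers need not submit this forecast, nor agree with each other. They may have any private information and share it in any way, since their behavior enters (11) only through their regrets.

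We now pass from $\lambda$ to a regret budget. Let $\psi_n$ and $\Psi_n$ be the density and the distribution function of a sum of $n$ independent standard exponential variables, and set

$$V_\infty(\mu)\triangleq\int_0^\infty Q\big(\Psi_n(y)\big)\psi_{n-1}(y)\,dy.$$

This is the optimal guarantee found by Brooks and Du [4] for a seller who knows the prior and must sell.

**Corollary 6.** *Let $n\ge2$.*

*(i) For every finitely supported $\mu$ and every $\delta\ge0$, $W^*(\mu,\delta)=\sup_{\lambda>0}\{V_\lambda(\mu)-\lambda\delta\}$.*

*(ii) For every $\mu$, $0\le V_\infty(\mu)-V_\lambda(\mu)\le(n-1)/\lambda$. Hence the value in (i) is $V_\infty(\mu)$ when $\delta=0$.*

*(iii) Let $\delta>0$ and $\lambda=\sqrt{(n-1)/\delta}$. For every $\mu$, the rule $M_{\lambda,\varepsilon}$ collects at least $V_\infty(\mu)-2\sqrt{(n-1)\delta}-\varepsilon$ whenever $RI\le\delta$.*

*(iv) There is $\kappa_n>0$ such that, for every sufficiently small $\delta>0$, some finitely supported $\mu$ has $W^*(\mu,\delta)\le V_\infty(\mu)-\kappa_n\sqrt\delta$.*

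*Proof of Corollary 6.* See Appendix B.

A square-root loss was found for the first-price auction in [12]. Part (iv) shows that in our model no rule avoids it, even if it is tailored to $\mu$.

The result also has a one-shot interpretation. A Bayes–Nash equilibrium of any common-prior information structure induces a distribution $\sigma$ with $RI(\sigma)=0$. Take $\lambda=(n-1)/\varepsilon$. Then *the single auction $M_{\lambda,\varepsilon}$ earns at least $V_\infty(\mu)-2\varepsilon$ for every prior $\mu$ on $[0,1]$, every information structure and every equilibrium.* Its number of messages per bidder is polynomial in $n$ and $1/\varepsilon$.

### 4.3 Hannan consistent suppliers

The $b$-deviation depends on the message that was sent, so external regret does not control its gain. We therefore use binary orders, as in [8], and attach a forecast index to them.

A supplier either opts out ($x_i=0$) or enters ($x_i=1$) with an index $b_i\in\{0,\dots,n\}$. Shares are proportional, as in Definition 2. Let $p^e(z)\triangleq2^{-n}\binom nz$, with distribution function $\Pi^e$, and let

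$$r^e(0)\triangleq n-1,\qquad r^e(z)\triangleq\frac{n-z}{z+1}\quad(1\le z\le n),\qquad d^e(z)\triangleq r^e(z)-r^e(z+1).$$

Define $V^e$ and $\Lambda_b^e$ by the sums in (3) and (5), using $d^e$ and $\Pi^e$ and stopping at $z=n-1$. We remove from $\Lambda_b^e$ its component along the parity of $X$:

$$\chi_b\triangleq\sum_Xp^e(X)(-1)^X\Lambda_b^e(X),\qquad\tilde\Lambda_b(X)\triangleq\Lambda_b^e(X)-(-1)^X\chi_b.$$

The rule $M^e$ charges

$$\tau_i\triangleq x_i\Big[A_{b_i}(X)+\sum_{j\ne i}x_jB_{b_j}(X)\Big],$$

where the coefficients solve

$$\begin{aligned}
XA_b(X)+(n-X)A_b(X+1)&=\tilde\Lambda_b(X),&&0\le X\le n,\\
(n-X)B_b(X+1)-(X-1)B_b(X)&=2A_b(X),&&1\le X\le n.
\end{aligned}\tag{14}$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $I\triangleq\phi\circ\Phi^{-1}$, with $I(0)=I(1)=0$, and

$$D(\mu)\triangleq\int_0^1I\big(F(s)\big)\,ds.$$

This measure of dispersion is positive unless the total production is constant.

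**Theorem 7.** *For every $n\ge2$, System (14) has a solution. The rule $M^e$ has $n+2$ messages per supplier, and every $\sigma$ with production marginal $\mu$ satisfies*

$$\mathrm{Rev}(\sigma)\ge V^e(\mu)-\sum_iRE_i(\sigma)-2n^{-3/2}.\tag{15}$$

*For each fixed finitely supported $\mu$, as $n\to\infty$,*

$$\begin{aligned}
\sqrt n\,\big(\mathbb E\nu-W^e(M^e,\mu)\big)&\to2D(\mu),\\
\sqrt n\,\big(\mathbb E\nu-\sup_MW^e(M,\mu)\big)&\to2D(\mu),\\
\sqrt n\,\big(\mathbb E\nu-W^*(\mu,0)\big)&\to D(\mu).
\end{aligned}$$

*Proof of Theorem 7.* See Appendix C.

The order $n^{-1/2}$ is familiar from [4], and the third limit follows from the formula for $V_\infty$. The first two limits show that $M^e$ attains the best constant without knowing $\mu$, even against rules that treat the suppliers asymmetrically. To reach a given small rent, a market needs about four times as many suppliers if they are only Hannan consistent.

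### 4.4 Other utilities and capacity retention

The cancellation in Lemma 3 requires neither proportional shares nor common values. Let $\theta$ range over a finite set of states, which may include the demands of the microgrids. Fix any way of sharing the power as a function of the orders $x\in\mathbb N^n$, and let $v_i(x,\theta)\in[0,1]$ be the resulting value to $s_i$.

**Proposition 8.** *Let $(\tau^b)_b$ be a finite family of bounded payment rules on $\mathbb N^n$, with $\tau_i^b(x)=0$ when $x_i=0$. Put $u_i^b\triangleq v_i-\tau_i^b$ and*

$$C_b(\theta)\triangleq\inf_x\sum_i\Big[\tau_i^b(x)+\lambda\big(u_i^b(x+e_i,\theta)-u_i^b(x,\theta)\big)\Big].$$

*For every $\varepsilon>0$, there is a finite rule with messages $(x_i,b_i)$, the same sharing of orders and free opt-out, such that every $\sigma$ satisfies*

$$\mathrm{Rev}(\sigma)+\lambda RI(\sigma)\ge\max_b\mathbb E_\sigma C_b(\theta)-\varepsilon.$$

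Thus payment rules designed for different distributions can always be merged, with the bounds $C_b$ preserved, if they use the same shares.

Some differences in the shares can also be handled. Suppose that the generators may retain power, so that the shares need only sum to at most one. Brooks and Du [4] show that shares of the form $x_i/\max\{X,c\}$ are then optimal under a single-crossing condition on the prior, with a reserve $c$ that depends on the prior. For an integer $c\ge1$, let $r_c(z)\triangleq\lambda n/c$ for $z<c$ and $r_c(z)\triangleq r(z)$ otherwise. Define $V_{\lambda,c}$ by (3), with $r_c$ in place of $r$.

**Proposition 9.** *In the model of Section 2 with retention allowed, for every integer $\bar c\ge1$ and every $\varepsilon>0$, there is a finite rule such that every $\sigma$ with production marginal $\mu$ satisfies*

$$\mathrm{Rev}(\sigma)+\lambda RI(\sigma)\ge\max_{1\le c\le\bar c}V_{\lambda,c}(\mu)-\varepsilon.$$

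*Proofs of Propositions 8 and 9.* See Appendix D.

The reserve can therefore also be chosen in hindsight. We do not claim that this last rule is optimal for every distribution.

## 5 Numerical illustrations

**The penalties.** Take $n=2$ and $\lambda=1$. Then $P_0(X)=1/(2X+2)$ for $X\ge1$, while $P_b$ and $H_b$ tend to zero as $b\to\infty$. Suppose that both suppliers order one unit, with $b_1=0$ and, in the limit, $b_2=\infty$. Equation (8) gives $\tau_1^0=-1/6$ and $\tau_2^0=1/3$. The pessimist's unit price is zero, but it pays a penalty to the optimist. After their respective $0$-deviations, the expected payments are again $-1/6$ and $1/3$. As in the proof of Lemma 3, $\sum_i\tau_i'-2\sum_i\tau_i^0=-1/6=\Lambda_0(2)$.

**Comparison with a posted price.** Let the production alternate between $0$ and $1$. Consider proportional sharing at a posted unit price, as in [18], with identical suppliers and the price normalized to one. Let two suppliers each order $1/4$ when $\nu=1$ and nothing otherwise, while the others never order.

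The first two suppliers play best responses in every period. Any other supplier would gain $y/(2y+1)-y\le0$ on average by ordering $y$. Internal regret is therefore zero, and the suppliers keep half of the production as rent, however large $n$ is.

Under $M_{\lambda,\varepsilon}$, the largest fraction that suppliers without internal regret can keep tends to $2\psi_n(\Psi_n^{-1}(1/2))$ as $\lambda\to\infty$ and $\varepsilon\to0$. This follows from Equation (18) in Appendix C, and Table 1 gives the values.

| $n$ | 2 | 5 | 10 | 100 |
|---|---|---|---|---|
| Rent divided by production | 0.63 | 0.37 | 0.26 | 0.08 |

Table 1: Least worst-case rent for the alternating sequence. No market rule guarantees less.

## 6 Conclusion

We have shown that, with a common linear value and complete delivery, a regulator does not need the distribution of the production in order to minimize the rent of suppliers who control their internal regret. Proportional sharing, together with zero-sum penalties on forecast disagreement, attains the bound $V_\lambda$ on every bounded individual sequence, up to an arbitrarily small error. No finite rule tailored to the distribution does better, even if it sells the generators' productions separately. In this setting, this answers the question of [18] on the design of penalties against speculation.

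Two questions remain. Under Hannan consistency our rule is optimal only to first order in $n$: does ignorance of the distribution have a positive cost for fixed $n$? And when retention is allowed, or when money revenue is maximized with unequal $\gamma_i$, can one rule of comparable size be optimal for every distribution?

## Appendix

### Appendix A: Proof of Lemma 4

For $X\ge1$, Equations (5) and (6) give

$$(1+\lambda)Xp(X)P_b(X)=\sum_{z\ge b}d(z)\big[\Pi(\min\{z,X-1\})-\Pi(z)\Pi(X-1)\big].$$

Every term is nonnegative, so $0\le P_b\le P_0$. Since $\Lambda_0$ has mean zero under $p$ and $\bar r_0\le1$, Equation (2) gives

$$(1+\lambda)Xp(X)P_0(X)=\sum_{y\ge X}p(y)\big(\bar r_0-r(y)\big)\le\sum_{y\ge X}p(y)\big(1-r(y)\big)=(1+\lambda)p(X).$$

This proves the first claim.

The penalty of $s_i$ is zero unless $x_i\ge1$ and $X\ge2$. In that case, (7) gives

$$(X-1)H_b(X)=\Lambda_b(X-1)/\lambda-nP_b(X).$$

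As $-1\le\Lambda_b(X-1)\le r(X-1)$, this quantity lies in $[-1/\lambda-n/X,\ (n-1)/X]$ for every $b$. Using $\sum_{j\ne i}x_j\le X-1$, we bound the absolute value of the penalty by

$$\frac{x_i}{n-1}\Big(\frac1\lambda+\frac{2n-1}{X}\Big)\le\frac{x_i}\lambda+3.$$

Both $\nu\alpha_i$ and $x_iP_{b_i}(X)$ lie in $[0,1]$, so the second claim follows. □

### Appendix B: Proof of Corollary 6

Part (i) follows from (1) and Theorem 5 by exchanging two suprema. Part (iii) follows from (11) and part (ii).

*Part (ii).* Let $Y$ have density $\psi_n$. Given $Y$, let $X$ be Poisson with mean $\lambda Y$. Then $X$ has law $p$, and

$$\mathbb E[r(X)\mid Y]=\frac{(n-1)(1-e^{-\lambda Y})}{Y}\le\frac{n-1}Y.\tag{16}$$

Take $\nu=Q(\Psi_n(Y))$. Since $(n-1)\psi_n(y)/y=\psi_{n-1}(y)$, we obtain $V_\lambda\le\mathbb E[\nu\,r(X)]\le V_\infty$.

For the other inequality, both values are linear in $Q$, and $Q(u)=\int_0^1\mathbf 1_{u>F(s)}\,ds$. It is thus enough to treat $Q(u)=\mathbf 1_{u>u_0}$. In that case

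$$V_\infty=1-\Psi_{n-1}\big(\Psi_n^{-1}(u_0)\big).$$

This is convex in $u_0$, since its derivative is $-(n-1)/\Psi_n^{-1}(u_0)$. The value $V_\lambda$ is affine between consecutive points $\Pi(z-1)$, and both values vanish at $u_0=1$. So it suffices to consider $u_0=\Pi(z-1)$.

Let $X'$ be a sum of $n-1$ independent geometric variables of parameter $\rho$. Then $p(y)r(y)=\mathbb P(X'=y+1)$, so $V_\lambda=\mathbb P(X'>z)$. Put $\ell\triangleq\log(1/\rho)\le1/\lambda$. Each geometric variable can be written $\lfloor E/\ell\rfloor$, with $E$ standard exponential. It follows that

$$\Pi(z-1)\ge\Psi_n(\ell z),\qquad\mathbb P(X'>z)\ge1-\Psi_{n-1}\big(\ell(z+n-1)\big).$$

Since $\psi_{n-1}\le1$,

$$V_\infty-V_\lambda\le\Psi_{n-1}\big(\ell(z+n-1)\big)-\Psi_{n-1}(\ell z)\le\frac{n-1}\lambda.$$

*Part (iv).* First take $Q(u)=u$. Let $(\tilde X,\tilde Y)$ be an independent copy of the pair $(X,Y)$ in (16). Then

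$$V_\lambda=\frac12\sum_zd(z)\Pi(z)^2=\frac12\mathbb E\min\{r(X),r(\tilde X)\},\qquad V_\infty=\frac12\mathbb E\frac{n-1}{\max\{Y,\tilde Y\}}.$$

On the event $Y\ge\tilde Y$, write the minimum as $r(X)-(r(X)-r(\tilde X))_+$. Symmetry and (16) give

$$V_\infty-V_\lambda\ge\mathbb E\big[\mathbf 1_{Y\ge\tilde Y}\,(r(X)-r(\tilde X))_+\big].$$

For large $\lambda$, the event $\{1\le\tilde Y\le Y\le2,\ Y-\tilde Y\le\lambda^{-1/2}\}$ has probability at least a positive constant times $\lambda^{-1/2}$. Given any such $(Y,\tilde Y)$, the central limit theorem for Poisson variables shows that $X\le\lambda Y$ and $\tilde X\ge\lambda Y+\sqrt\lambda$ hold together with probability bounded away from zero. When they hold, $r(X)-r(\tilde X)$ is at least a positive constant times $\lambda^{-1/2}$. Hence $V_\infty-V_\lambda\ge\kappa/\lambda$ for large $\lambda$, where $\kappa>0$ depends only on $n$.

Given a small $\delta$, let $\lambda_0=\delta^{-1/2}$. Round the uniform production to a grid of mesh at most $\kappa\sqrt\delta/4$, and call the resulting distribution $\mu$. Each of $V_{\lambda_0}$ and $V_\infty$ changes by at most the mesh, so

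$$V_{\lambda_0}(\mu)\le V_\infty(\mu)-\kappa\sqrt\delta/2.$$

The same bound holds for $\lambda\le\lambda_0$, because $V_\lambda=\sup_ML_\lambda$ is nondecreasing in $\lambda$. For $\lambda\ge\lambda_0$, we have $V_\lambda-\lambda\delta\le V_\infty-\sqrt\delta$. Part (i) gives the result with $\kappa_n=\min\{\kappa/2,1\}$. □

### Appendix C: Proof of Theorem 7

*Solution of (14).* Put $\hat A(X)=X\binom nXA_b(X)$ and $\hat B(X)=X(X-1)\binom nXB_b(X)$. The system becomes

$$\hat A(X)+\hat A(X+1)=\binom nX\tilde\Lambda_b(X),\qquad\hat B(X+1)-\hat B(X)=2\hat A(X),$$

with $\hat A(0)=\hat A(n+1)=\hat B(1)=\hat B(n+1)=0$. We solve both recursions forward. The condition $\hat A(n+1)=0$ amounts to $\sum_X(-1)^X\binom nX\tilde\Lambda_b(X)=0$, which holds by the choice of $\chi_b$. Then

$$\hat B(n+1)=2\sum_X\hat A(X)=\sum_X\binom nX\tilde\Lambda_b(X)=0.$$

*Inequality (15).* Consider the constant deviation "enter with index $b$". The changes in the deviators' shares add up to $r^e(X)$. Their payments after deviating add up to

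$$XA_b(X)+(n-X)A_b(X+1)+\sum_jx_j\big[(X-1)B_{b_j}(X)+(n-X)B_{b_j}(X+1)\big].$$

Also, $\sum_i\tau_i=\sum_jx_j[A_{b_j}(X)+(X-1)B_{b_j}(X)]$. By (14), the displayed sum equals $\tilde\Lambda_b(X)+2\sum_i\tau_i$. Thus

$$\sum_i\tau_i+\sum_i\mathrm{Gain}_i=\nu\,r^e(X)-\tilde\Lambda_b(X)\ge\nu\,r^e(X)-\Lambda_b^e(X)-|\chi_b|.$$

From $\sum_{X\le z}(-1)^X\binom nX=(-1)^z\binom{n-1}z$, we get

$$\chi_b=2^{-n}\sum_{z=b}^{n-1}(-1)^zd^e(z)\binom{n-1}z.$$

The term $d^e(z)\binom{n-1}z$ equals $\frac1n\binom{n+1}{z+2}$ for $z\ge1$, and is smaller than that expression for $z=0$. These terms therefore form a nonnegative unimodal sequence. An alternating sum of such a sequence is bounded in absolute value by its largest term, because each superlevel set is an interval. As $2^{-(n+1)}\binom{n+1}{j}\le(n+1)^{-1/2}$, we obtain $|\chi_b|\le2n^{-3/2}$.

Now draw $b$ with distribution function $f(z)=Q(\Pi^e(z))$ for $z<n$ and $f(n)=1$. The calculation in the proof of Theorem 5 gives (15).

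*A formula for the rent.* Let $q$ be a law with support $\{0,\dots,m\}$. Couple $X\sim q$ increasingly with $\nu$, and put $w(z)\triangleq\mathbb E[\nu\mid X=z]$. Let $J_q$ be the piecewise affine function on $[0,1]$ through the points $(\mathbb P(X<z),q(z))$, for $0\le z\le m+1$. Then

$$\sum_zw(z)\big(q(z)-q(z+1)\big)=\int_0^1J_q\big(F(s)\big)\,ds.\tag{17}$$

Indeed, for $Q(u)=\mathbf 1_{u>u_0}$, the left-hand side telescopes to $q(z)$ when $u_0=\mathbb P(X<z)$, and it is affine between these points. The general case follows by linearity.

We have $p^e(z)r^e(z)=p^e(z+1)-2^{-n}\mathbf 1_{z=0}$. By (15) and (17), the worst-case rent of $M^e$ is at most

$$\int_0^1J_{p^e}\big(F(s)\big)\,ds+2^{-n}+2n^{-3/2}.$$

*A bound for every rule.* Fix $M$. By linear programming duality, there are numbers $\lambda_i\ge0$ and mixed messages $\xi_i$ such that every $\sigma$ with marginal $\mu$ satisfies

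$$W^e(M,\mu)\le\mathbb E_\sigma\sum_i\Big[\tau_i(a)+\lambda_i\big(u_i(\xi_i,a_{-i},\boldsymbol\nu)-u_i(a,\boldsymbol\nu)\big)\Big].$$

Take independent Bernoulli variables $x_i$ with means $\lambda_i/(1+\lambda_i)$, and let $q$ be the law of their sum $X$. Supplier $s_i$ sends $o_i$ if $x_i=0$, and an independent draw from $\xi_i$ otherwise. Couple the productions with $X$ as in Proposition 1.

A supplier with $x_i=1$ has zero conditional expected gain. When $x_i=0$, we have $\lambda_i\mathbb P(x)=\mathbb P(x+e_i)$, so the payments cancel. Drop the shares that the deviators give up, which are nonnegative. The shares that they obtain at any profile with sum $z+1$ total at most one for each generator. Hence $W^e(M,\mu)\le\sum_zq(z+1)w(z)$. By (17), the worst-case rent of $M$ is at least $\int_0^1J_q(F(s))\,ds$.

*Limits.* We use two facts about a sum of independent Bernoulli variables with law $q$, mean $\bar z$ and standard deviation $\varsigma$ (see [20]). First, $q$ is log-concave. Second, if $\varsigma\to\infty$, the central limit theorem holds and

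$$\sup_z\Big|\varsigma\,q(z)-\phi\Big(\frac{z-\bar z}\varsigma\Big)\Big|\to0.$$

Fix $u\in(0,1)$, and consider any sequence of such laws with $n$ summands, so that $\varsigma\le\sqrt n/2$. Along a subsequence with $\varsigma\to\infty$, we have $\varsigma J_q(u)\to I(u)$.

Along a subsequence with bounded $\varsigma$, Chebyshev's inequality keeps $\max_zq(z)$ away from zero. The slopes $q(z+1)/q(z)-1$ of $J_q$ are nonincreasing, so $J_q$ is concave. Thus $J_q(u)\ge\min\{u,1-u\}\max_zq(z)$, and $\sqrt nJ_q(u)\to\infty$.

In all cases $\liminf\sqrt nJ_q(u)\ge2I(u)$. By Fatou's lemma, every sequence of rules has a worst-case rent of at least $(2D(\mu)-o(1))/\sqrt n$. For $q=p^e$, the functions $\sqrt nJ_q$ are uniformly bounded and converge to $2I$. Dominated convergence then proves the first two limits.

Finally, the formula for indicators in Appendix B and the identity $\Psi_{n-1}-\Psi_n=\psi_n$ give

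$$\mathbb E\nu-V_\infty(\mu)=\int_0^1\psi_n\big(\Psi_n^{-1}(F(s))\big)\,ds.\tag{18}$$

By Stirling's formula and the central limit theorem, the functions $\sqrt n\,\psi_n\circ\Psi_n^{-1}$ are uniformly bounded and converge to $I$. This proves the third limit. □

### Appendix D: Proofs of Propositions 8 and 9

*Proposition 8.* Define the commuting operators $\Delta_ih(x)\triangleq\lambda h(x+e_i)-(1+\lambda)h(x)$. For $x_j\ge1$, put

$$h_{ij}^b(x)\triangleq-\frac{\Delta_j\tau_i^b(x-e_j)}{\lambda(n-1)}\quad(i\ne j),\qquad h_{jj}^b(x)\triangleq\sum_{i\ne j}\frac{\Delta_i\tau_i^b(x-e_j)}{\lambda(n-1)}.$$

Commutation gives $\sum_i\Delta_ih_{ij}^b(x)=0$. We charge

$$\tau_i\triangleq\sum_{j:\,x_j\ge1}x_jh_{ij}^{b_j}(x),$$

which vanishes when $x_i=0$. After the $b$-deviation, the expected payment of $s_i$ is $\tau_i'=\sum_jx_jh_{ij}^{b_j}(x+e_i)+h_{ii}^b(x+e_i)$. Therefore

$$\lambda\sum_i\tau_i'-(1+\lambda)\sum_i\tau_i=\sum_jx_j\sum_i\Delta_ih_{ij}^{b_j}(x)+\lambda\sum_ih_{ii}^b(x+e_i)=\sum_i\Delta_i\tau_i^b(x).$$

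Hence $\sum_i\tau_i+\lambda\sum_i\mathrm{Gain}_i\ge C_b(\theta)$ for every $b$ and every profile.

On orders at most $N$, the gains are $O(N)$. Choose $N$ so large that $\eta\rho^{-N}$ exceeds $\lambda$ times every such gain. Cap the orders at $N$ and add the fee $\omega$. As in (12), this costs at most $n\eta\le\varepsilon$. Taking expectations under $\sigma$ completes the proof. □

*Proposition 9.* An index is now a pair $(c_i,b_i)$ with $c_i\le\bar c$. Let $R_c(X)\triangleq1/\max\{X,c\}$ and $G_c(X)\triangleq R_c(X)-R_c(X-1)$. We give the shares the same form as (8):

$$\alpha_i\triangleq x_iR_{c_i}(X)+\frac1{n-1}\sum_{j\ne i}x_ix_j\big(G_{c_i}(X)-G_{c_j}(X)\big).$$

Their sum is $\sum_ix_iR_{c_i}(X)\le1$. We have $G_c(X)=0$ for $X\le c$, and $G_c(X)=-1/(X(X-1))$ otherwise. So for $x_i\ge1$,

$$\alpha_i\ge x_i\big[R_{c_i}(X)+(X-1)G_{c_i}(X)\big]\ge0.$$

The shares are therefore feasible.

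Identity (10) holds for arbitrary functions in place of $P$ and $H$. Applied to $R$ and $G$, it shows that the changes in shares under the $(c,b)$-deviation add up to

$$(X+n)R_c(X+1)-XR_c(X)=r_c(X)/\lambda.$$

Define the payments by (5), (6) and (8), using $r_c$ in place of $r$ for the index $(c,b)$. Lemma 3 then holds with right-hand side $\nu\,r_c(X)-\Lambda_{c,b}(X)$.

The functions $\Lambda_{c,b}$ are uniformly bounded and have mean zero under $p$. The ratio $\sum_{y\ge X}p(y)/p(X)$ is bounded too. Hence the prices and penalty coefficients are uniformly bounded, and the gains are $O(N^2)$ on orders at most $N$. For large $N$, the fee again gives (12).

Each $r_c$ decreases to zero, so the rest of the proof of (11) applies to it. The remaining error is $r_c(nN)(1-\Pi(nN))$, which is at most $\varepsilon/2$ for all $c\le\bar c$ when $N$ is large. □
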